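# On particle Gibbs sampling with systematic resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The particle Gibbs sampler updates the hidden trajectory of a state-space model by running a particle filter in which one trajectory is frozen. Chopin and Singh proved that, under multinomial resampling, one update approaches an exact draw from the target as the number of particles $N$ grows, uniformly in the starting point. They also introduced and recommended a version based on systematic resampling, which neither their theorem nor its later refinements cover. We make three contributions. Firstly, we prove the theorem for systematic and residual resampling, for any bounded positive potentials. The total variation error of one update is $O(\sqrt{\log N/N})$ for the former and $O(1/N)$ for the latter. Secondly, we show that the systematic rate is optimal over this class of models, up to the factor $\sqrt{\log N}$. The $1/N$ bounds known for multinomial resampling therefore do not carry over. Thirdly, under a mixing condition, we obtain bounds that are polynomial in the time horizon.

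## 1. Introduction

Particle Gibbs [1] is a Markov chain Monte Carlo method for the posterior distribution of the hidden states $X_{0:T}$ of a state-space model. An update surrounds the current trajectory with $N-1$ interacting particles and returns one of the $N$ resulting trajectories. Chopin and Singh [3, Theorem 3] showed by coupling that two updates from different starting points become uniformly close in total variation as $N\to\infty$. They assumed multinomial resampling, bounded potentials, and a uniform lower bound on the one-step predicted potentials.

For multinomial resampling this theorem has since been refined considerably. Andrieu, Lee and Vihola [2] and Lindsten, Douc and Moulines [17] obtained a minorisation that gives the rate $O(1/N)$ for bounded potentials. They also showed that $N$ proportional to $T$ suffices under mixing conditions, and boundedness was shown to be necessary in [2]. Further results include expansions in $1/N$ [6], a perturbation analysis [15], adaptive resampling [12], and bounds for backward sampling [13, 16]. In all of these works the ancestors are drawn independently, given the particles.

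Systematic resampling determines all the ancestors from a single uniform variable. Its conditional version was constructed in [3], together with conditional residual resampling, and the experiments there favour it when backward sampling is unavailable. These samplers are known to leave the target invariant [3, 8, 14], but we know of no counterpart of [3, Theorem 3] for them. There are two obstacles in the systematic case. A single systematic resampling step can be inconsistent when the particles arrive in an unfavourable order [7, 10], so the steps cannot be analysed one at a time. Moreover, the conditional scheme confines the uniform variable to an interval whose length is the weight of the frozen particle. That weight can be arbitrarily small, so a bound that is uniform in the starting point must hold for resampling that is almost deterministic.

We overcome both obstacles. For bounded positive potentials and arbitrary Markov transitions, we prove that the systematic kernel is within $O(\sqrt{\log N/N})$ of the target, from every starting point. The algorithm is the one in [3], with no sorting or shuffling of the particles. For residual resampling a short argument gives $O(1/N)$.

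Secondly, we give three-state models that satisfy the assumption of [3] with fixed constants, and in which the systematic kernel has error at least $N^{-1/2}/400$. The choice of resampling scheme thus changes the worst-case order of convergence. Thirdly, we bound the dependence on $T$ under a mixing condition.

The proof writes the resampling error in terms of two kinds of sums over particle labels. If the total weights were known in advance, one kind would be a martingale from left to right, and the other a martingale from right to left. This is in the spirit of the forward–backward decomposition of Lyons and Zheng [18]. The underlying description of systematic resampling by fractional parts is classical; see, for example, [9]. The main step shows that $O(\log N)$ bits of information about the total weights are enough, however small the weights of the frozen trajectory are.

The paper is organised as follows. Section 2 defines the kernels. Section 3 states and proves the main theorem. Section 4 gives the lower bound, Section 5 treats long horizons, and Section 6 lists what remains open.

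## 2. The particle Gibbs kernel and its resampling schemes

### 2.1. Notation

We write $m:n=\{m,\dots,n\}$, which is empty if $m>n$, and $x_{m:n}=(x_m,\dots,x_n)$. The minimum and maximum of $a,b$ are $a\wedge b$ and $a\vee b$. For a measure $\mu$, a kernel $q$ and a function $h$, the symbols $\mu(h)$, $qh$ and $\mu q$ have their usual meanings. A *test function* is a measurable function with values in $[-1,1]$, and suprema over $h$ or $\varphi$ are over test functions. The $L^2$ norm of a random variable is $\|\cdot\|_2$. Throughout, $N\ge2$, and $C$ is an absolute constant whose value may change between occurrences.

### 2.2. The target distribution

Consider a Markov chain on a complete separable metric space $\mathcal X$, with initial law $m_0$ and transitions $m_t$, and measurable potentials $G_t:\mathcal X\to(0,\infty)$. For a path $z_t=x_{0:t}$, put $G_t(z_t)=G_t(x_t)$. Let $q_t$ be the kernel that extends $z_{t-1}$ by a draw from $m_t(x_{t-1},\cdot)$. Define laws on paths by
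$$
\eta_0=m_0,\qquad \mathbb Q_t(h)=\frac{\eta_t(G_th)}{\eta_t(G_t)},\qquad \eta_{t+1}=\mathbb Q_tq_{t+1},
$$
where the denominators are assumed finite. The target is $\mathbb Q_T$.

### 2.3. The conditional particle system

Fix a trajectory $x=x_{0:T}$. We label the particles by $0:N-1$ and freeze particle $0$, so that $Z_t^0=x_{0:t}$. The particles $Z_0^{1:N-1}$ are independent draws from $m_0$. At each time $t<T$ we draw ancestors $A_t^{1:N-1}$, and then draw $Z_{t+1}^n\sim q_{t+1}(Z_t^{A_t^n},\cdot)$ independently for $n\in1:N-1$. Set
$$
\Sigma_t=\sum_{j=0}^{N-1}G_t(Z_t^j),\quad
w_t^j=\frac{NG_t(Z_t^j)}{\Sigma_t},\quad
\eta_t^N=\frac1N\sum_{j=0}^{N-1}\delta_{Z_t^j},\quad
\mathbb Q_t^N=\frac1N\sum_{j=0}^{N-1}w_t^j\delta_{Z_t^j}.
$$
The update returns a draw from $\mathbb Q_T^N$. Its kernel is therefore
$$
P_T^N\varphi(x)=\mathbb E\{\mathbb Q_T^N(\varphi)\}.\tag{1}
$$
Let $O_t^j$ be the number of offspring of particle $j$ at time $t$, where $O_t^0$ includes the frozen child. The three schemes of [3] are as follows.

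*Multinomial resampling.* Make $N$ independent draws from $0:N-1$ with probabilities $w_t^j/N$, and overwrite the first by $0$. Then $O_t^j$ is the number of draws equal to $j$.

*Residual resampling* [3, Algorithm 2]. Let $\varrho^j=w_t^j-\lfloor w_t^j\rfloor$. Make $\sum_j\varrho^j$ independent draws with probabilities proportional to $\varrho^j$. With probability $\varrho^0/w_t^0$, overwrite the first by $0$. Then $O_t^j$ is $\lfloor w_t^j\rfloor$ plus the number of draws equal to $j$. For these two schemes, the order of the offspring does not affect the kernel.

*Systematic resampling* [3, Algorithm 4]. Draw $U_t$ uniformly on $(0,1)$ and define, for $j\in0:N-1$,
$$
L_t^j=U_tG_t(x_t)+\sum_{i=1}^{j}G_t(Z_t^i),\qquad
R_t^j=(1-U_t)G_t(x_t)+\sum_{i=j+1}^{N-1}G_t(Z_t^i).\tag{2}
$$
Thus $L_t^j+R_t^j=\Sigma_t$. Give the frozen particle the second label $N$, that is, $Z_t^N=Z_t^0$, and set
$$
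K_t(j)=\Big\lfloor \frac{NL_t^j}{\Sigma_t}\Big\rfloor,\qquad
A_t^n=\#\{j\in0:N-1:\ K_t(j)<n\}.\tag{3}
$$
The map $K_t$ is nondecreasing from $0:N-1$ to itself. Hence
$$
A_t^n\le j\iff n\le K_t(j),\qquad n\in1:N-1,\quad j\in0:N-1.\tag{4}
$$

To identify (3) with the algorithm of [3], place consecutive arcs of lengths $G_t(Z_t^j)$ on a circle of circumference $\Sigma_t$. Systematic resampling followed by a uniform cyclic shift puts child $0$ at a uniform point of the circle and child $n$ a distance $n\Sigma_t/N$ further on. Each child takes the owner of its arc as parent. Conditioning child $0$ to have parent $0$ makes its position uniform on arc $0$, and measuring distances from that position gives (2) and (3). The construction commutes with cyclic relabelling of each generation, so nothing is lost by giving the frozen particle the label $0$.

All three kernels leave $\mathbb Q_T$ invariant; see [3, Sections 2 and 5] and [14, Theorem 2]. We measure their accuracy by
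$$
\Delta_T^N=\sup_{x}\ \sup_\varphi\ \big|P_T^N\varphi(x)-\mathbb Q_T(\varphi)\big|.
$$
Invariance gives, for all $k\geq1$,
$$
\Delta_T^N\le\sup_{x,\check x,\varphi}\big|P_T^N\varphi(x)-P_T^N\varphi(\check x)\big|\le2\Delta_T^N,
\qquad
\sup_{x,\varphi}\big|(P_T^N)^k\varphi(x)-\mathbb Q_T(\varphi)\big|\le(\Delta_T^N)^k.\tag{5}
$$

## 3. Uniform ergodicity of the particle Gibbs kernel

In this section we prove Theorem 1, under the following assumption.

**Assumption (B).** The constant $\displaystyle\kappa=\max_{t\in0:T}\ \frac{\sup_yG_t(y)}{\eta_t(G_t)}$ is finite.

This says only that the potentials are bounded. Note that $\kappa\ge1$. Assumption (G) of [3] requires $G_t\le g_t$ and, in addition, $m_0(G_0)\ge1/g_0$ and $\inf m_tG_t\ge1/g_t$ for $t\geq1$. It implies (B) with $\kappa\le\max_{t\le T}g_t^2$.

**Theorem 1.** *Under Assumption (B), the following bounds hold for all $N\ge2$.*

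*(a) For systematic resampling,*
$$
\Delta_T^N\le C\,(2\kappa)^{T+1}\sqrt{\frac{\log N}{N}}.
$$

*(b) For residual or multinomial resampling,*
$$
\Delta_T^N\le \frac{C\,(2\kappa)^{2T+2}}{N}.
$$

By (5), the conclusion of [3, Theorem 3] holds for all three schemes under the weaker Assumption (B). In particular, each kernel is uniformly ergodic for large $N$, with a geometric rate that tends to zero. The multinomial case of (b) is included for comparison, and a stronger minorisation is known for it [2, 17].

As in the multinomial case [2], boundedness cannot be dropped. Suppose $G_t$ is unbounded, and vary only $x_t$, along distinct points with $G_t(x_t)\to\infty$. The law of $Z_t^{1:N-1}$ does not change, so under each scheme the output retains $x_t$ with probability tending to one. The $\mathbb Q_T$-probability of that event tends to zero, and so $\Delta_T^N=2$ for every $N$.

The proof of Theorem 1 rests on the resampling error
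$$
\Gamma_t(h)=\sum_{j=0}^{N-1}(O_t^j-w_t^j)\,h(Z_t^j),\qquad t\in0:T-1.
$$
For systematic resampling we shall prove that every test function $h$ on $\mathcal X^{t+1}$ satisfies
$$
\|\Gamma_t(h)\|_2\le C\,3^{t/2}\sqrt{N\log N}.\tag{6}
$$
This holds for every frozen trajectory, and does not use Assumption (B). Section 3.1 deduces the theorem from (6). Section 3.2 sets up the construction behind (6), and Section 3.3 proves it, using the lemmas of Section 3.4.

### 3.1. Reduction to the resampling error

We use the standard propagation of errors for particle filters [4, 5]. Fix $x$. Let $\mathcal F_t$ be generated by the particles up to time $t$, with $\mathcal F_{-1}$ trivial. Put
$$
\mu_0=m_0,\qquad \mu_t=\mathbb Q_{t-1}^Nq_t,\qquad D_t=\eta_t^N-\mu_t,\qquad \epsilon_t=\sup_h\|D_t(h)\|_2.
$$
For $t\ge1$,
$$
ND_t(h)=\sum_{n=1}^{N-1}\big\{h(Z_t^n)-q_th(Z_{t-1}^{A_{t-1}^n})\big\}
+\big\{h(x_{0:t})-q_th(x_{0:t-1})\big\}+\Gamma_{t-1}(q_th).
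$$
The same holds for $t=0$, with the constant $m_0(h)$ in place of $q_th$ and $\Gamma_{-1}=0$. Given $\mathcal F_{t-1}$ and the ancestors, the terms of the first sum are independent and centred, with variance at most one. Hence
$$
N\epsilon_t\le\sqrt N+2+\sup_h\|\Gamma_{t-1}(h)\|_2.\tag{7}
$$

For multinomial and residual resampling, condition on $\mathcal F_{t-1}$. Before the overwriting, $\Gamma_{t-1}(h)$ is a sum of at most $N$ independent centred terms with variance at most one. The overwriting changes it by at most $2$. For these two schemes, therefore,
$$
\big|\mathbb E\{D_t(h)\mid\mathcal F_{t-1}\}\big|\le\frac4N,\qquad
\mathbb E\{D_t(h)^2\mid\mathcal F_{t-1}\}\le\Big(\frac{2\sqrt N+4}{N}\Big)^2\le\frac{25}{N}.\tag{8}
$$

Now let $e_t=\eta_t^N-\eta_t$ and $\bar G_t=G_t/\eta_t(G_t)\le\kappa$. Direct calculation gives
$$
\begin{aligned}
e_t(h)&=D_t(h)+(\mathbb Q_{t-1}^N-\mathbb Q_{t-1})(q_th),\\
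(\mathbb Q_t^N-\mathbb Q_t)(h)&=e_t(\bar G_th)-\mathbb Q_t^N(h)\,e_t(\bar G_t),
\end{aligned}\tag{9}
$$
where the first line reads $e_0=D_0$ when $t=0$. Define $u_t=\sup_h\|e_t(h)\|_2$ and $v_t=\sup_h\|(\mathbb Q_t^N-\mathbb Q_t)(h)\|_2$, with $v_{-1}=0$. Then $u_t\le\epsilon_t+v_{t-1}$ and $v_t\le2\kappa u_t$, so that
$$
v_t\le2\kappa u_t\le\sum_{s=0}^t(2\kappa)^{t+1-s}\epsilon_s.\tag{10}
$$

For systematic resampling, (6) and (7) give $\epsilon_s\le C3^{s/2}\sqrt{\log N/N}$. Since $\sqrt3<2\le2\kappa$, summing a geometric series yields
$$
v_T\le C(2\kappa)^{T+1}\sqrt{\log N/N}.\tag{11}
$$
By (1), this proves part (a).

For part (b), (8) and (10) give $u_t\le10(2\kappa)^t/\sqrt N$ and $v_t\le10(2\kappa)^{t+1}/\sqrt N$. Let $b_t=\sup_h|\mathbb E(\mathbb Q_t^N-\mathbb Q_t)(h)|$, with $b_{-1}=0$. The right-hand side of the second identity in (9) equals
$$
e_t\big(\bar G_t\{h-\mathbb Q_t(h)\}\big)-(\mathbb Q_t^N-\mathbb Q_t)(h)\,e_t(\bar G_t).
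$$
Take expectations, and use (8), the first identity in (9) and the Cauchy–Schwarz inequality. This gives
$$
b_t\le2\kappa\,(b_{t-1}+4/N)+\kappa u_tv_t\le2\kappa b_{t-1}+52(2\kappa)^{2t+2}/N.
$$
Hence $b_T\le104(2\kappa)^{2T+2}/N$, which proves part (b).

### 3.2. Left and right constructions

For the rest of Section 3 the resampling is systematic. Fix $x$, a time $t<T$ and a test function $h$.

We first decompose $\Gamma_t(h)$ along the genealogy. Let $\psi^j=NL_t^j/\Sigma_t-K_t(j)\in[0,1)$. By (4), for $j\in1:N-1$,
$$
O_t^j-w_t^j=K_t(j)-K_t(j-1)-w_t^j=\psi^{j-1}-\psi^j.
$$
Write $K_{s,r}=K_{r-1}\circ\dots\circ K_s$, which is the identity when $r=s$. By (4) again, the descendants at time $t$ of particle $p\in1:N-1$ at time $s$ have the consecutive labels $K_{s,t}(p-1)<j\le K_{s,t}(p)$. All other particles descend from $Z_s^0$.

Put $h_s=q_{s+1}\cdots q_th$ for $s\in0:t$, and let $h_{-1}$ be the constant $m_0(h_0)$. Define $d_s(z_s)=h_s(z_s)-h_{s-1}(z_{s-1})$, viewed also as a function of $z_t$. Then $h=h_{-1}+\sum_sd_s$. Since $\Gamma_t$ vanishes on constants,
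$$
\Gamma_t(h)=\sum_{s=0}^t\Gamma_t(d_s).\tag{12}
$$
Fix $s\in0:t$, and write $d^p=d_s(Z_s^p)$ and $\chi^p=\psi^{K_{s,t}(p)}$. The sum of $O_t^j-w_t^j$ over each family telescopes, so
$$
\Gamma_t(d_s)=V-V'+d^0(\chi^{N-1}-\chi^0),\qquad
V=\sum_{p=1}^{N-1}d^p\chi^{p-1},\quad V'=\sum_{p=1}^{N-1}d^p\chi^{p}.\tag{13}
$$
The term containing $d^0$ is at most $2$ in absolute value. It remains to bound $V$ and $V'$.

As $\mathcal X$ is Polish, we may generate each $Z_r^n$, $n\in1:N-1$, as a measurable function of its parent (if $r\geq1$) and of an independent uniform variable $\xi_r^n$. Let $\mathcal G$ be generated by all the $U_r$ and by all the $\xi_r^n$ with $r\ne s$. **We condition on $\mathcal G$** and treat these variables as constants. The remaining randomness consists of the independent variables $Y_p=\xi_s^p$, $p\in1:N-1$. For such $p$, the variable $d^p$ is a function of $Y_p$ alone. It has mean zero and takes values in an interval of length $2$.

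The coefficients $\chi^p$ depend on all of $Y$, through the totals $\Sigma_s,\dots,\Sigma_t$. To isolate this dependence, set $M=N^2$ and
$$
J_r(j)=\lfloor ML_r^j/\Sigma_r\rfloor,\qquad\text{so that}\qquad K_r(j)=\lfloor J_r(j)/N\rfloor.
$$
Before the conditioning on $\mathcal G$, the variable $L_r^j$ has a density given $\mathcal F_r$, because $G_r(x_r)>0$. So almost surely no $ML_r^j/\Sigma_r$ is an integer. This remains true conditionally, for almost every value of the conditioning variables, and we discard the exceptional null sets. Then
$$
J_r(j)=\#\Big\{m\in1:M-1:\ \frac{ML_r^j}{m}\ge\Sigma_r\Big\}
=M-1-\#\Big\{m\in1:M-1:\ \frac{MR_r^j}{m}\ge\Sigma_r\Big\}.\tag{14}
$$
We call the numbers $ML_r^j/m$ the *left thresholds* and the numbers $MR_r^j/m$ the *right thresholds*. None of them equals $\Sigma_r$.

A *ray* is a set of the form $[c,\infty)$, $(c,\infty)$, $\varnothing$ or $\mathbb R$. Given rays $H_r,H_r'$ for $r\geq s$, we define two auxiliary particle systems, the *left system* (marked by hats) and the *right system* (marked by checks). Both start from the true particles at time $s$, and use the same variables $U_r$ and $\xi_r^n$ as the true system. Each computes the sums (2) from its own particles, and replaces (14) by
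$$
\hat J_r(j)=\#\{m:\ M\hat L_r^j/m\in H_r\}
\qquad\text{or}\qquad
\check J_r(j)=M-1-\#\{m:\ M\check R_r^j/m\in H_r'\},
$$
respectively, where $m$ ranges over $1:M-1$. Each then sets $K_r=\lfloor J_r/N\rfloor$ and obtains its ancestors from the second formula in (3). The maps $\hat K_r$ and $\check K_r$ are nondecreasing from $0:N-1$ to itself, so (4) holds in both systems.

**Lemma 2.** *Fix the rays, $p\in0:N-1$ and $r\in s:t$.*

*(i) The index $a=\hat K_{s,r}(p)$ and the values $\hat L_r^j,\hat J_r(j)$ for $j\le a$ are functions of $Y_{1:p}$.*

*(ii) The index $a=\check K_{s,r}(p)$ and the values $\check R_r^j,\check J_r(j)$ for $j\ge a$ are functions of $Y_{p+1:N-1}$.*

*Proof.* For (i), we show by induction on $r$ that $a$ and $\hat Z_r^{1:a}$ are functions of $Y_{1:p}$. This is clear when $r=s$. These particles determine $\hat L_r^j$, $\hat J_r(j)$ and $\hat K_r(j)$ for $j\le a$, and in particular the next index $\hat K_r(a)$. A child $n\le\hat K_r(a)$ has parent $\min\{j\le a:\hat K_r(j)\ge n\}$, so it is determined as well.

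For (ii), the induction hypothesis is that $a$ and $\check Z_r^{a+1:N-1}$ are functions of $Y_{p+1:N-1}$. These particles determine $\check R_r^j$, $\check J_r(j)$ and $\check K_r(j)$ for $j\ge a$. A child $n>\check K_r(a)$ has parent $1+\max\{j\ge a:\check K_r(j)<n\}$, which lies in $a+1:N$. This closes the induction. ∎

We also allow the rays to depend on a few coordinates of $Y$. A *guess of depth $k$* consists of a fixed set $I\subset1:N-1$ and rays $H_r,H_r'$ for $r\in s:s+k-1$. Each ray has a fixed form, and its endpoint, if any, is a measurable function of $Y_I=(Y_p)_{p\in I}$. The guess is *correct* at $Y$ if
$$
\hat J_r=\check J_r=J_r\qquad\text{for all }r\in s:s+k-1.
$$
In that case the three systems have the same particles up to time $s+k$.

### 3.3. Proof of inequality (6)

The sums $V$ and $V'$ are small whenever a short list of guesses is likely to contain a correct one.

**Lemma 3.** *Let $\mathcal H$ be a finite nonempty family of guesses of depth $t-s+1$, each with $|I|\le\iota$. Let $\pi$ be the probability, given $\mathcal G$, that none of them is correct. Then*
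$$
\mathbb E(V^2\mid\mathcal G)^{1/2}\le2\sqrt{N\log(2|\mathcal H|)}+2\iota+2+2N\sqrt\pi,
$$
*and the same bound holds for $V'$.*

*Proof.* All expectations here are conditional on $\mathcal G$. For a guess $\gamma\in\mathcal H$ with index set $I$, let $\hat\chi^p\in[0,1)$ be the fractional part of $\hat J_t(\hat K_{s,t}(p))/N$, and put
$$
V_\gamma=\sum_{p\in(1:N-1)\setminus I}d^p\,\hat\chi^{p-1}.
$$
By Lemma 2(i), $\hat\chi^{p-1}$ is a function of $(Y_I,Y_{1:p-1})$. Hoeffding's lemma [11] states that a centred variable $W$ with values in an interval of length $2$ satisfies $\mathbb Ee^{\lambda W}\le e^{\lambda^2/2}$ for all real $\lambda$. We apply it to the term with index $p$, conditionally on $(Y_I,Y_{1:p-1})$, for each $p\notin I$ in turn. This gives $\mathbb Ee^{\lambda V_\gamma}\le e^{\lambda^2N/2}$.

Integrating $\lambda$ against the centred normal law with variance $1/(2N)$ yields $\mathbb E\exp\{V_\gamma^2/(4N)\}\le\sqrt2$. By Jensen's inequality,
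$$
\mathbb E\max_{\gamma}V_\gamma^2\le4N\log\sum_\gamma\mathbb E\exp\{V_\gamma^2/(4N)\}\le4N\log(2|\mathcal H|).
$$
If $\gamma$ is correct, then $|\chi^p-\hat\chi^p|\le1/N$ for every $p$. Since $|d^p|\le2$, it follows that $|V-V_\gamma|\le2\iota+2$. If no guess is correct, we use $|V|\le2N$. Minkowski's inequality now gives the bound for $V$.

For $V'$, let $\check\chi^p$ be the fractional part of $\check J_t(\check K_{s,t}(p))/N$. By Lemma 2(ii) it is a function of $(Y_I,Y_{p+1:N-1})$. The same argument applies to $\sum_{p\notin I}d^p\check\chi^p$, with the order of the indices reversed. ∎

Let $k=t-s+1$. Lemma 4 below provides a family with
$$
\log(2|\mathcal H|)\le38\cdot3^k\log N,\qquad\iota=4k,\qquad\pi\le k/N.
$$
Lemma 3 then bounds the conditional $L^2$ norms of $V$ and $V'$ by $C3^{k/2}\sqrt{N\log N}$. The family may depend on the conditioning variables, but this bound does not, so it also holds unconditionally. By (12) and (13),
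$$
\|\Gamma_t(h)\|_2\le\sum_{k=1}^{t+1}\big(C3^{k/2}\sqrt{N\log N}+2\big)\le C3^{t/2}\sqrt{N\log N},
$$
which is (6).

### 3.4. Technical lemmas

A correct ray must separate the thresholds below $\Sigma_r$ from those above it. Rounding $\Sigma_r$ to a fixed precision need not achieve this, because thresholds can be arbitrarily close to $\Sigma_r$ when $G_r(x_r)$ is small. We use instead the fact that $\Sigma_r$ is a convex combination of a left threshold and a right threshold. Under a fixed guess, these are independent once a few coordinates of $Y$ are given.

**Lemma 4.** *For almost every value of the conditioning variables and every $k\in0:t-s+1$, there is a nonempty family $\mathcal H_k$ of guesses of depth $k$, each with $|I|\le4k$, such that*
$$
|\mathcal H_k|\le N^{38(3^k-1)},\qquad
\mathbb P(\text{no guess in }\mathcal H_k\text{ is correct}\mid\mathcal G)\le k/N.
$$

*Proof.* For $k=0$, take the empty guess. Suppose that $\mathcal H_k$ has been constructed, and that $r=s+k\le t$.

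*Step 1: independent pairs.* A *marker* is a triple $(j,m,p)$ with $j\in0:N-1$, $m\in1:M-1$ and $p\in0:N$. There are at most $N^5$ markers. In all three systems, adopt the conventions $K_{s,r}(-1)=0$ and $K_{s,r}(N)=N-1$. To a guess $\gamma\in\mathcal H_k$ and a marker, associate
$$
\theta=\frac Mm\,\hat L_r^{\,j\wedge\hat K_{s,r}(p)},\qquad
\theta'=\frac M{M-m}\,\check R_r^{\,j\vee\check K_{s,r}(p-1)}.
$$
These variables involve only the rays up to time $r-1$, and are defined whether or not $\gamma$ is correct. By Lemma 2, $\theta$ depends only on the $Y_i$ with $i\in I$ or $i\le p$, and $\theta'$ depends only on the $Y_i$ with $i\in I$ or $i\ge p$. (The statement about $\theta$ is trivial for $p=N$, as is the one about $\theta'$ for $p=0$.) Hence $\theta$ and $\theta'$ are independent given $Y_{I'}$, for any fixed set $I'$ that contains $I$ and $\{p\}\cap(1:N-1)$.

Say that the marker *fits* if $K_{s,r}(p-1)\le j\le K_{s,r}(p)$ in the true system. Every pair $(j,m)$ belongs to a marker that fits. If $\gamma$ is correct and the marker fits, then
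$$
\theta=\frac{ML_r^j}{m},\qquad\theta'=\frac{MR_r^j}{M-m},\qquad
\frac mM\,\theta+\Big(1-\frac mM\Big)\theta'=\Sigma_r.\tag{15}
$$

*Step 2: the new family.* Put $\ell=4|\mathcal H_k|N^{21}$. Fix $\gamma\in\mathcal H_k$ and an ordered list of four markers. Let $I'$ consist of $I$ and those of the four values of $p$ that lie in $1:N-1$.

Conditionally on $Y_{I'}$, apply Lemma 5 below to the pairs $(\theta,\theta')$ of the first two markers, obtaining a list $\mathcal C$. Apply it also to the reversed pairs $(\theta',\theta)$ of the last two markers, obtaining a list $\mathcal C'$. The entries of both lists are fixed convex combinations of sorted conditional quantiles, so they are measurable functions of $Y_{I'}$.

Extend $\gamma$ to depth $k+1$, with index set $I'$, in all of the following ways. The ray $H_r$ is $\varnothing$, $\mathbb R$, or an open or closed ray whose endpoint is the entry at a specified position of $\mathcal C$. The ray $H_r'$ is chosen likewise from $\mathcal C'$. Let $\mathcal H_{k+1}$ collect these extensions, over all $\gamma$ and all lists of four markers.

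Each of the two rays has at most $4\ell M+2\le|\mathcal H_k|N^{28}$ choices. Therefore
$$
|\mathcal H_{k+1}|\le|\mathcal H_k|\,N^{20}\,\big(|\mathcal H_k|N^{28}\big)^2=|\mathcal H_k|^3N^{76}\le N^{38(3^{k+1}-1)}.
$$

*Step 3: correctness.* The exceptional events from all the applications of Lemma 5 have total probability at most $|\mathcal H_k|N^{20}\cdot4/\ell=1/N$. It suffices to show that, if none of them occurs and some $\gamma\in\mathcal H_k$ is correct, then some extension of $\gamma$ is correct.

If all left thresholds lie on one side of $\Sigma_r$, take $H_r=\varnothing$ or $H_r=\mathbb R$ accordingly, and choose the first two markers arbitrarily. Otherwise, let $\theta_-$ be the largest left threshold below $\Sigma_r$, and $\theta_+$ the smallest above it. Choose the first two markers to fit and to represent these two thresholds. By (15) and Lemma 5, there is an entry $c$ of $\mathcal C$ in $[\theta_-,\theta_+]$, whatever the last two markers are. Take $H_r=(c,\infty)$ if $c=\theta_-$, and $H_r=[c,\infty)$ otherwise.

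In every case $H_r$ contains exactly the left thresholds that exceed $\Sigma_r$. Since $\gamma$ is correct, $\hat L_r^j=L_r^j$ for all $j$, and (14) gives $\hat J_r=J_r$. The same argument for the right thresholds, with the last two markers and $\mathcal C'$, gives a ray $H_r'$ with $\check J_r=J_r$. ∎

It remains to prove the separation property used in Steps 2 and 3.

**Lemma 5.** *Let $\ell,M\ge2$ be integers. Let $\theta_-,\theta_-',\theta_+,\theta_+'$ be real random variables, with $\theta_-$ independent of $\theta_-'$ and $\theta_+$ independent of $\theta_+'$. There is a deterministic list $\mathcal C$ of at most $2\ell M$ numbers such that the following holds outside an event of probability at most $2/\ell$. Whenever*
$$
\theta_-<\sigma<\theta_+\qquad\text{and}\qquad\sigma=\lambda_\pm\theta_\pm+(1-\lambda_\pm)\theta_\pm'
$$
*for some $\sigma\in\mathbb R$ and $\lambda_\pm\in[1/M,1-1/M]$, the interval $[\theta_-,\theta_+]$ contains an entry of $\mathcal C$.*

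*Proof.* Let $\mathcal C_0$ be the sorted list of the lower quantiles of orders $1/\ell,\dots,(\ell-1)/\ell$ of $\theta_-$ and of $\theta_+$, with repetitions. Form $\mathcal C$ by inserting $M-1$ equally spaced points between any two consecutive entries. Then $\mathcal C$ has at most $2\ell M$ entries.

Call the connected components of $\mathbb R\setminus\mathcal C_0$ *cells*. Each cell is open, and has probability at most $1/\ell$ under the law of $\theta_-$ and under that of $\theta_+$, even if these laws have atoms. By independence, $\theta_-$ and $\theta_-'$ lie in a common cell with probability at most $1/\ell$, and the same is true of $\theta_+$ and $\theta_+'$. We exclude these two events.

If $[\theta_-,\theta_+]$ meets $\mathcal C_0$, there is nothing to prove. Otherwise it lies in a cell $(a,b)$. Since $\theta_-'>\sigma$ and $\theta_-'\notin(a,b)$, we have $\theta_-'\ge b$. Similarly $\theta_+'\le a$. In particular the cell is bounded, and
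$$
\sigma-\theta_-=\frac{1-\lambda_-}{\lambda_-}(\theta_-'-\sigma)\ge\frac{b-\sigma}M,\qquad
\theta_+-\sigma=\frac{1-\lambda_+}{\lambda_+}(\sigma-\theta_+')\ge\frac{\sigma-a}M.
$$
Adding these inequalities gives $\theta_+-\theta_-\ge(b-a)/M$. So $[\theta_-,\theta_+]$ contains one of the points inserted in $(a,b)$. ∎

This completes the proof of Theorem 1.

## 4. Sharpness of the rate

The difference between the two rates in Theorem 1 is not an artefact of the proof. When the other weights are nearly equal, conditioning on the survival of a light frozen particle can suppress most of the selection.

**Theorem 6.** *For every $T\ge1$ and $N\ge40000$, there is a model on three states with $\kappa\le2$, satisfying Assumption (G) of [3] with $g_t=2$, for which systematic resampling gives*
$$
\Delta_T^N\ge\frac1{400\sqrt N}.
$$

*Proof.* Let $\mathcal X=\{-1,0,1\}$ and $\delta=1/(200\sqrt N)$, so that $\delta\ge1/N$. Let $m_0$ be uniform on $\{-1,1\}$, let the transitions be arbitrary, and set
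$$
G_0(\pm1)=1\pm\delta,\qquad G_0(0)=\tfrac12,\qquad G_t\equiv1\quad(t\ge1).
$$
The stated assumptions hold. Take $\varphi(y_{0:T})=y_0$, for which $\mathbb Q_T(\varphi)=\delta$, and any frozen trajectory with $x_0=0$. At times $t\ge1$ the weights are equal, so every particle has exactly one offspring. Since the $Z_0^j$, $j\geq1$, are centred signs,
$$
|P_T^N\varphi(x)|=\Big|\frac1N\sum_{j=1}^{N-1}\mathbb E\{(O_0^j-1)Z_0^j\}\Big|\le\frac1N\sum_{j=1}^{N-1}\mathbb E|O_0^j-1|.\tag{16}
$$

Put $S_j=\sum_{i=1}^jZ_0^i$ and $S^*=\max_{j\le N-1}|S_j|$. Doob's inequality gives $\mathbb ES^*\le2\sqrt N$. We have
$$
L_0^j=\frac{U_0}2+j+\delta S_j,\qquad
c:=\frac{\Sigma_0}N=1-\frac1{2N}+\frac{\delta S_{N-1}}N\ge\frac12.
$$
For every value of $U_0\in(0,1)$, it follows that
$$
L_0^j-jc>\frac j{2N}-2\delta S^*,\qquad
(j+1)c-L_0^j>\frac{N-1-j}{2N}-2\delta S^*.
$$
Hence $K_0(j)=j$ whenever $j\wedge(N-1-j)\ge4N\delta S^*$. Consequently $O_0^j=1$ for all $j\in1:N-1$ outside an $\mathcal F_0$-measurable set of at most $8N\delta S^*+2$ labels.

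For the remaining labels, write $O_0^j=\lfloor y+w_0^j\rfloor-\lfloor y\rfloor$ with $y=L_0^{j-1}/c$. Given $\mathcal F_0$, the variable $y$ is uniform on an interval of length $1/(2c)\le1$. As a function of $y$, the difference $O_0^j-1$ has period one and does not change sign, and its integral over a period is $w_0^j-1$. Therefore
$$
\mathbb E\big(|O_0^j-1|\mid\mathcal F_0\big)\le2c\,|w_0^j-1|=2|G_0(Z_0^j)-c|\le4\delta+\frac1N\le5\delta.
$$
Substituting in (16),
$$
|P_T^N\varphi(x)|\le5\delta\Big(16\delta\sqrt N+\frac2N\Big)<\frac\delta2.
$$
Since $\mathbb Q_T(\varphi)=\delta$, we obtain $\Delta_T^N>\delta/2$. ∎

For fixed $N$, both $P_T^N\varphi(x)$ and $\mathbb Q_T(\varphi)$ are continuous in $m_0$. The bound therefore persists if the state $0$ is given a small positive mass, so it is not caused by a starting point of probability zero. The model varies with $N$. What Theorem 6 excludes is any bound of order $o(N^{-1/2})$ whose constant depends only on $T$ and $\kappa$, or on $T$ and the $g_t$.

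The loss concerns a single update from the worst starting point. In stationarity, averages of bounded functions are much less affected.

**Proposition 7.** *Assume (B), with systematic resampling and $\Delta_T^N\le1/2$. Let $(\zeta_i)_{i\ge0}$ be a stationary chain with kernel $P_T^N$. For every test function $\varphi$,*
$$
\Big|\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{i=0}^{n-1}\varphi(\zeta_i)-\operatorname{Var}_{\mathbb Q_T}(\varphi)\Big|\le C(2\kappa)^{2T+2}\,\frac{\log N}N.
$$

*Proof.* Let $c_i=\operatorname{Cov}\{\varphi(\zeta_0),\varphi(\zeta_i)\}$. By (5), $|c_i|\le(\Delta_T^N)^i$. The difference to be bounded is thus $2\sum_{i\ge1}c_i$, and $\sum_{i\ge2}|c_i|\le2(\Delta_T^N)^2$.

For $c_1$ we argue as in the proof of [3, Theorem 10]. Under the extended target of [3, Section 5], the frozen trajectory has marginal law $\mathbb Q_T$, and its conditional law given the particle system is $\mathbb Q_T^N$. The output is a second, conditionally independent draw from $\mathbb Q_T^N$. Cyclic relabelling does not change $\mathbb Q_T^N$, so
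$$
c_1=\int\mathbb Q_T(\mathrm dx)\,\mathbb E_x\big[\{\mathbb Q_T^N(\varphi)-\mathbb Q_T(\varphi)\}^2\big],
$$
where $\mathbb E_x$ refers to the system with frozen trajectory $x$. The result follows from (11) and Theorem 1(a). ∎

## 5. Dependence on the time horizon

The constants in Theorem 1 grow exponentially with $T$. Under a mixing condition they can be made polynomial. For a test function $\varphi$, define
$$
\beta_T^\varphi=G_T\varphi,\qquad\beta_t^\varphi=G_t\cdot q_{t+1}\beta_{t+1}^\varphi\quad(t<T),
$$
and write $\beta_t$ for the case $\varphi\equiv1$.

**Assumption (M).** There is $\alpha<\infty$ such that $\sup G_t\le\alpha\inf G_t$ and $\sup\beta_t\le\alpha\inf\beta_t$ for all $t\in0:T$.

The usual strong mixing conditions are $m_t(y,\cdot)\le a\,m_t(y',\cdot)$ and $G_t(y)\le b\,G_t(y')$ for all $t,y,y'$. They imply (M) with $\alpha=ab$, for every $T$.

**Theorem 8.** *Under Assumption (M), for all $N\ge2$,*
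$$
\Delta_T^N\le C\alpha\,(T+1)^{5/2}\sqrt{\frac{\log(\alpha N)}N}
$$
*for systematic resampling, and $\Delta_T^N\le58\alpha^2(T+1)/N$ for residual or multinomial resampling.*

*Proof.* We use the telescoping decomposition of [5], which was applied to the multinomial kernel in [15]. Let
$$
\rho_t=\frac{\eta_t^N(\beta_t^\varphi)}{\eta_t^N(\beta_t)},\qquad\rho_{-1}=\mathbb Q_T(\varphi).
$$
Then $|\rho_t|\le1$, $\rho_T=\mathbb Q_T^N(\varphi)$ and $\mu_t(\beta_t^\varphi)=\rho_{t-1}\mu_t(\beta_t)$. Put $f=\beta_t^\varphi/\sup\beta_t$ and $\bar f=\beta_t/\sup\beta_t$. These are test functions, with $\bar f\ge1/\alpha$, and
$$
\rho_t-\rho_{t-1}=\frac{D_t(f)-\rho_{t-1}D_t(\bar f)}{\eta_t^N(\bar f)}.\tag{17}
$$

For residual or multinomial resampling, replace the denominator by the $\mathcal F_{t-1}$-measurable quantity $\mu_t(\bar f)$. This changes its reciprocal by at most $\alpha^2|D_t(\bar f)|$. By (8) and the Cauchy–Schwarz inequality,
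$$
|\mathbb E(\rho_t-\rho_{t-1})|\le\frac{8\alpha}N+\frac{50\alpha^2}N.
$$
Summing over $t\in0:T$ gives the second bound.

For systematic resampling, (17) gives $|P_T^N\varphi(x)-\mathbb Q_T(\varphi)|\le2\alpha\sum_{t=0}^T\epsilon_t$. By (7), it suffices to show that
$$
\|\Gamma_t(h)\|_2\le C(t+1)^{3/2}\sqrt{N\log(\alpha N)}.\tag{18}
$$
The frozen weight is now bounded below, so Lemma 4 can be replaced by rounding. Rescale the potentials so that $1\le G_r\le\alpha$, which does not change the algorithm. Fix $s\le t$ and put $k=t-s+1$. Let $\mathcal H$ consist of the guesses of depth $k$ with $I=\varnothing$ and
$$
H_r=H_r'=[\sigma_r,\infty),\qquad\sigma_r\in N^{-6}\mathbb Z\cap[N,\alpha N+N^{-6}).
$$
Then $|\mathcal H|\le(\alpha N^7)^k$.

Consider the guess in which each $\sigma_r$ is the smallest grid point that is at least $\Sigma_r$. Suppose it is not correct, and take the first time $r$ at which it fails. By (14), some $L_r^j$ or $R_r^j$ then lies in an interval $[m\Sigma_r/M,\ m\Sigma_r/M+N^{-6}]$ with $m\in1:M-1$. Given $\mathcal F_r$, each of these $2N$ variables is uniform on an interval of length $G_r(x_r)\ge1$. The unconditional failure probability is therefore at most $2kNM\cdot N^{-6}\le k/N$.

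In Lemma 3 we thus have $\iota=0$ and $\mathbb E\pi\le k/N$. Taking $L^2$ norms over the conditioning variables gives $\|V\|_2\vee\|V'\|_2\le C\sqrt{kN\log(\alpha N)}$. Inequality (18) follows from (12) and (13) by summing over $k\in1:t+1$. ∎

## 6. Discussion and conclusions

The main theorem of [3] holds for each of the three resampling schemes considered there, and, for positive potentials, boundedness is the only assumption needed. Residual resampling has the $1/N$ total variation rate of multinomial resampling and, under mixing, the same linear scaling in $T$.

Systematic resampling behaves differently. For fixed $T\geq1$, its worst one-step error over models with $\kappa\le2$ lies between constant multiples of $N^{-1/2}$ and $(\log N/N)^{1/2}$. This is compatible with the good performance reported in [3]: by Proposition 7, the asymptotic variance of a bounded function is within $O(\log N/N)$ of its value under independent sampling.

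Three questions remain open for systematic resampling. We do not know whether the factor $\sqrt{\log N}$ can be removed. Our lower bound concerns a class of models, and does not determine the rate for one fixed model. Finally, Theorem 8 shows that $N$ of order $T^5\log T$ suffices under mixing. We do not expect this exponent to be optimal, and we have not established the linear scaling that holds for the other two schemes.
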